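# ReflectLoRA: Hindsight-Competitive Orthogonal Adaptation for Continual Multi-Concept Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adapters with mutually orthogonal bases can be learned one concept at a time and composed by summation. Parsa et al. (2026) bounded the resulting forgetting by each concept's residual activation energy, and showed that principal components in the unused subspace minimize this energy for the current concept. We strengthen their theorem from optimality for one concept to near-optimality for the whole stream. Our deterministic online rule, ReflectLoRA, keeps the bases exactly orthogonal. Its total residual energy, measured above the floor imposed by the rank, is within a factor $15\chi$ of the best allocation chosen in hindsight. Here $\chi$ is a spectral condition number that does not depend on how the concepts overlap, and the factor has no further dependence on width, rank or stream length. No online rule achieves a factor below $1+\chi$, while the principal-component rule can lose a factor linear in the stream length even when $\chi=1$. Without spectral conditions we obtain a square-root bound, also with a matching lower bound. We remove the distributional model from the forgetting bound and extend the bound to every subset composition in a nonlinear network.

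## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2022) teaches a pretrained model a new concept through a small additive update. When several updates are summed, each also acts on the activations of the other concepts. A common remedy gives the adapters orthogonal input subspaces (Wang et al., 2023; Po et al., 2024). Input directions then become a limited resource, which a continual learner must hand out before it has seen the later concepts.

Our starting point is Theorem 2 of the SeqLoRA paper (Parsa et al., 2026). Under a separable sub-Gaussian model, it bounds forgetting in a Lipschitz network by $O(\sum_\ell\Gamma_\ell\kappa_\ell\sqrt{\epsilon_\ell})$. Here $\Gamma_\ell$ and $\kappa_\ell$ are norm factors, and $\epsilon_\ell$ is the activation energy outside the concept's basis at layer $\ell$. The theorem also identifies the basis that minimizes $\epsilon_\ell$ *given the earlier bases*. It does not control what this choice costs later concepts.

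Other recent analyses also take the earlier choices as given. Cosentino (2026) proves a forgetting floor under approximate orthogonality, and Störk (2026) gives exact interference identities. Yoo et al. (2026) protect the leading directions of past activations. For adapters that are orthogonal in the Frobenius inner product, Mandal et al. (2026) bound the loss on a new task. Their bound assumes incoherence and degrades with the smallest eigenvalue of the Gram matrix of earlier updates.

For rank-one covariances, the principal-component rule is Gram–Schmidt, whose classical offline counterpart is symmetric orthogonalization (Löwdin, 1950). Classical comparisons of the two either lose a dimension-dependent factor (Chandrasekaran and Ipsen, 1994) or require a well-conditioned input (Sun, 1995). Dimension-free orthogonalization results, such as that of de la Salle (2022), use the whole family at once. We know of no earlier online rule with a dimension-free guarantee against the hindsight optimum.

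**Contributions.**

- **Method.** ReflectLoRA occasionally leaves a column unused and applies one reflection to redirect later requests. It never changes a committed basis (§3).
- **Theory.** We prove a whole-stream guarantee (Theorem 1) and a sharper forgetting bound under weaker assumptions (Theorem 2). These yield end-to-end bounds in terms of the hindsight optimum (Theorem 3).
- **Lower bounds.** The optimal competitive ratio is $\Theta(\chi)$, and the square-root bound is tight up to a constant (Theorem 4).

## 2 Problem Formulation

### 2.1 Continual Learning with Orthogonal Adapters

Concepts $j=1,\dots,T$ arrive in order. At each of $L$ layers, concept $j$ receives factors $A_j\in\mathbb R^{n\times r}$ and $B_j\in\mathbb R^{m\times r}$, where $r<m$ and $B_i^\top B_j=0$ for $i<j$. This is SeqLoRA's feasible set, and it permits zero columns. We omit the layer index when discussing a single layer.

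Let $P_j$ be the orthogonal projector onto $\operatorname{col}(B_j)$. An **allocation** is a sequence of mutually orthogonal projectors of rank at most $r$. A subset $S$ of concepts gives the model $\theta_S$ with weights
$$W_S=W_0+\sum_{k\in S}A_kB_k^\top .$$
We write $\theta_j$ and $W_j$ when $S=\{1,\dots,j\}$.

Let $\mathcal L_j(\theta;\omega)$ be the loss on a fresh sample $\omega$ of concept $j$. We compare models by
$$d_j(\theta,\theta')=\big(\mathbb E\,|\mathcal L_j(\theta;\omega)-\mathcal L_j(\theta';\omega)|^2\big)^{1/2}.$$
This dominates the difference of population losses. In particular, $d_j(\theta_T,\theta_j)$ bounds the forgetting of concept $j$.

### 2.2 Residual Energy and the Hindsight Optimum

Let $X_j$ be the layer input for concept $j$, and let $\Sigma_j=\mathbb E X_jX_j^\top$. Its eigenvalues are $\lambda_{j,1}\ge\dots\ge\lambda_{j,m}$, with orthonormal eigenvectors $v_{j,q}$. The residual energy of Parsa et al. is
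$$\epsilon_j=\operatorname{Tr}((I-P_j)\Sigma_j).$$
Define
$$E=\sum_j\epsilon_j,\qquad E^\star=\min_{\text{allocations }(P_j^\star)}\sum_j\operatorname{Tr}((I-P_j^\star)\Sigma_j),\qquad E_0=\sum_j\sum_{q>r}\lambda_{j,q}.$$
Then $E_0\le E^\star\le E$. The floor $E_0$ is the cost of rank $r$, and $E^\star-E_0$ is the further cost of orthogonality when the whole stream is known. We also use
$$\Lambda=\max_j\lambda_{j,1},\qquad \chi=\max_{i\le j}\frac{\lambda_{j,1}}{\lambda_{i,r}-\lambda_{i,r+1}},\qquad \chi_0=\max_{i\le j}\frac{\lambda_{j,1}}{\lambda_{i,r}}.$$
Statements involving $\chi$ or $\chi_0$ assume that the corresponding denominators are positive. These quantities involve no eigenvectors, so they place no restriction on overlap between concepts.

### 2.3 Desiderata

An **online rule** fixes $P_j$ after seeing only $\Sigma_1,\dots,\Sigma_j$. We want such a rule to be exactly orthogonal and to compete with $E^\star$ at every stream length. The **greedy rule**, which is the one-step optimum of Parsa et al., takes the top $r$ eigenvectors of $\Sigma_j$ compressed to the unused subspace. It fails the second requirement.

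**Example 1 (Warm-up: one collision spoils the stream).** Let $r=1$, $m=T$ and $0<\delta<1/T$. Take
$$\Sigma_1=e_1e_1^\top,\qquad \Sigma_j=e_{j-1}e_{j-1}^\top+\delta e_je_j^\top\quad(j\ge2).$$
Greedy gives $e_j$ to concept $j$, so $\epsilon_j=1$ for all $j\ge2$. Each of these concepts would do better with a frozen random orthonormal basis, where its expected residual is $(1+\delta)(1-1/T)<1$. Giving concept 2 nothing, and giving $e_{j-1}$ to each concept $j\ge3$, achieves $E=1+(T-1)\delta<2$.

Training the $A_j$ cannot repair the greedy choice. Consider a linear model with $W_0=0$. Let the first target be $0$, and let target $j\ge2$ be $\sigma_jx_{j-1}$, with independent random signs $\sigma_j$. Greedy fixes the weight on $x_{j-1}$ before $\sigma_j$ is revealed, so its total expected squared error is at least $T-1$. The second allocation attains total error below $2$.

## 3 Proposed Method

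### 3.1 Requests and State

Each concept requests its leading eigenvectors, one at a time. The rule answers a request with a new orthonormal column or declines it.

Declining only those requests that overlap heavily with the used subspace is not enough, because many small overlaps can sustain a cascade (Theorem 4(d)). We therefore keep a truncated sum $H$ of past requests, as in incremental SVD (Brand, 2002). A small positive eigenvalue of $H$ reveals a direction that counts as occupied although the past requests barely use it.

Committed columns cannot be taken back. Instead, we delete that direction from $H$ and decline the current request, which saves one column. An orthogonal matrix $Q$ then sends later demand for the deleted direction to the saved column.

### 3.2 Allocation Algorithm

**Algorithm 1 (ReflectLoRA, one layer).** Fix a threshold $\tau\ge0$. Set $\alpha=1/25$, $H=0$ and $Q=I$. For each concept $j$, process $v=v_{j,q}$ for every $q\le r$ with $\lambda_{j,q}\ge\tau$:

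1. Write $v=a+cw$, where $a\in\operatorname{range}H$, $c\ge0$, and $w$ is a unit vector in $\ker H$ if $c>0$. Put $H^+=H+vv^\top$.
2. If $c=0$, **decline** and set $H\leftarrow H^+$.
3. If $c>0$, let $\nu$ be the smallest positive eigenvalue of $H^+$.
   - If $\nu\ge\alpha$, **accept**. Append $u=Qw$ to $B_j$ and set $H\leftarrow H^+$.
   - If $\nu<\alpha$, **decline and evict**. Take a unit eigenvector $z$ for $\nu$, signed so that $z^\top Qw\ge0$. Let $J$ be the Householder reflection exchanging $w$ and $z$, with $J=I$ if $w=z$. Set $H\leftarrow H^+-\nu zz^\top$ and $Q\leftarrow QJ$.

The remaining columns of $B_j$ are zero.

Each request needs one rank-one eigenvalue update. The rank of $H$ is the number of accepted requests, and $Q$ is a product of at most one reflection per eviction. The state therefore fits in $O(m\min\{m,rT\})$ numbers.

### 3.3 Theoretical Results

Our main result compares Algorithm 1 with the best allocation in hindsight.

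**Theorem 1 (Whole-stream optimality).** *For any positive semidefinite $\Sigma_1,\dots,\Sigma_T$, even if chosen adaptively, Algorithm 1 returns an allocation with the following guarantees.*

*(a) With $\tau=0$,*
$$E\le E_0+15\chi\,(E^\star-E_0)\qquad\text{and}\qquad E\le E_0+15\chi_0E^\star. \tag{1}$$

*(b) With $\tau>0$, and with no spectral condition,*
$$E\le E_0+rT\tau+15\Lambda E^\star/\tau. \tag{2}$$
*In particular, if $E^\star\le\bar E$ and $\tau=\sqrt{15\Lambda\bar E/(rT)}>0$, then $E\le E_0+8\sqrt{rT\Lambda\bar E}$.*

*Proof.* See Appendix B. ∎

When the $\Sigma_j$ are rank-$r$ projectors, (1) reads $E\le15E^\star$. Thus any stream of $r$-dimensional subspaces can be orthogonalized online within a universal factor of the offline optimum. This holds even beyond capacity, when $rT>m$.

We next sharpen the forgetting bound for arbitrary orthogonal bases, including those trained by SeqLoRA. Appendix A states the assumptions and defines the Lipschitz constants $\gamma_\ell$ and $L_o$. Put $\Gamma_\ell(\theta)=\prod_{\ell'>\ell}\gamma_{\ell'}\|W^{(\ell')}\|_2$.

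**Theorem 2 (Distribution-free forgetting bound).** *Under Assumption 1, let $\Sigma_j^{(\ell)}$ be computed in the model $\theta_j$, and define*
$$\kappa_{j,\ell}=\|W_T^{(\ell)}-W_j^{(\ell)}\|_2,\qquad \eta_{j,\ell}=\operatorname{Tr}\Big(\big(I-\sum_{i\le j}P_i^{(\ell)}\big)\Sigma_j^{(\ell)}\Big)\le\epsilon_{j,\ell},$$
$$R_j=L_o\sum_\ell\Gamma_\ell(\theta_T)\,\kappa_{j,\ell}\sqrt{\eta_{j,\ell}}.$$

*(a) We have $d_j(\theta_T,\theta_j)\le R_j$. The leading constant $1$ is sharp at every depth.*

*(b) If Assumption 2 also holds, then with probability at least $1-\xi$,*
$$|\mathcal L_j(\theta_T;\omega)-\mathcal L_j(\theta_j;\omega)|\le K\sqrt{\log(2/\xi)}\,R_j.$$

*(c) For the greedy rule, $\eta_{j,\ell}\le\sum_{q>r}\lambda^{(\ell)}_{j,q}$.*

*Proof.* See Appendix C. ∎

Compared with the rate of Parsa et al., this replaces $\epsilon$ by the smaller $\eta$, needs neither independence nor separability, and removes $L$ from the logarithm. Their appendix also gives a finer deviation term that uses independence, which we do not recover.

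A model can forget little simply because it learned little, as greedy does in Example 1. Part (b) of the next theorem therefore compares each composition with a model fine-tuned for that concept alone.

**Theorem 3 (End-to-end bounds against the hindsight optimum).** *Under Assumption 1, run Algorithm 1 at every layer. Let $\mathcal E_\ell$ be any applicable right-hand side of (1) or (2) for layer $\ell$.*

*(a) For each concept, visit the layers in forward order. Choose $B_j^{(\ell)}$ from the current input covariance, and then fix $A_j^{(\ell)}$ in any way. With $\kappa_\ell=\max_j\kappa_{j,\ell}$,*
$$\Big(\frac1T\sum_jd_j(\theta_T,\theta_j)^2\Big)^{1/2}\le L_o\sum_\ell\Gamma_\ell(\theta_T)\,\kappa_\ell\sqrt{\mathcal E_\ell/T}.$$

*(b) Alternatively, let concept $j$ arrive with any single-concept model $\bar\theta_j=\{W_0^{(\ell)}+\Delta_j^{(\ell)}\}$, with updates of any rank. Compute its covariances in $\bar\theta_j$ and set $A_j=\Delta_jB_j$. Define*
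$$D_\ell=\big\|[\Delta_1^{(\ell)},\dots,\Delta_T^{(\ell)}]\big\|_2,\qquad \bar\Gamma_\ell=\prod_{\ell'>\ell}\gamma_{\ell'}\big(\|W_0^{(\ell')}\|_2+D_{\ell'}\big).$$
*Then*
$$\Big(\frac1T\sum_j\max_{S\ni j}d_j(\theta_S,\bar\theta_j)^2\Big)^{1/2}\le L_o\sum_\ell\bar\Gamma_\ell D_\ell\sqrt{2\mathcal E_\ell/T}. \tag{3}$$

*(c) For every covariance stream there is a one-layer instance of (b), with $L_o=D_1=1$, in which every allocation satisfies $\epsilon_j\le d_j(\theta_S,\bar\theta_j)^2\le2\epsilon_j$ whenever $j\in S$.*

*Proof.* See Appendix C. ∎

The right side of (3) depends only on the stream and the pretrained network. The left side covers imperfect learning, forgetting and subset composition together. Part (c) shows that residual energy is the right measure of this error, up to a factor of two.

**Theorem 4 (Lower bounds).** *The following hold on streams with $E_0=0$.*

*(a) Let $\bar\chi\ge1$. If a possibly randomized online rule has $\mathbb EE\le cE^\star$ whenever $\chi\le\bar\chi$, then $c\ge1+\bar\chi$.*

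*(b) For integers $b,s\ge1$, let $T=b(s+1)$ and $\bar E=br\Lambda/s$. Every possibly randomized online rule has a stream with $E^\star\le\bar E$ and $\mathbb EE\ge\sqrt{rT\Lambda\bar E/2}$.*

*(c) Every deterministic online rule that always uses rank exactly $r$ has a stream with $\chi=1$, $E^\star\le r$ and $E=(T-1)r$.*

*(d) For $r=1$ and $0<\vartheta<1$, there is a stream with $\Lambda=\chi=1$ and $E^\star\le1$ on which every greedy step captures energy at least $1-\vartheta$, yet greedy has $E\ge\vartheta T-1$.*

*Proof.* See Appendix D. ∎

The optimal competitive ratio therefore lies between $1+\chi$ and $15\chi$. A deterministic rule must sometimes decline a column to attain it.

## 4 Limitations and Discussion

*Averaging.* Theorem 1 controls a sum over concepts, and no constant ratio is possible for the maximum. To see this, take $r=1$ and request $e_1,\dots,e_s$, followed by $v=s^{-1/2}\sum_ie_i$. A rule with a finite ratio must serve the first $s$ requests exactly, so the last has residual $1$. In hindsight, the columns of the reflection exchanging $v$ and $e_{s+1}$ give every concept residual at most $2/s$.

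*Forgetting alone.* Algorithm 1 can have larger $\eta_j$ than greedy. Some increase is unavoidable. For $r=1$ and linearly independent rank-one requests, demanding $\eta_j=0$ for all $j$ forces Gram–Schmidt, to which Theorem 4(d) applies.

*Scope.* We assume exact covariances and exact arithmetic, and we report no experiments. Small eigengaps weaken the first bound in (1), and tuning (2) needs bounds on $\Lambda$ and $E^\star/T$. In Theorem 3(a), the benchmark is evaluated on the covariances that actually occur. In Theorem 3(b), it is independent of the algorithm. The best constant in Theorem 1 remains open.

## 5 Conclusion

Orthogonal bases can be assigned online with excess residual energy within $15\chi$ of the hindsight optimum, and the dependence on $\chi$ is optimal. This extends the one-step optimality result of Parsa et al. to the entire stream. It yields bounds on forgetting and composition in Lipschitz networks under a second-moment assumption alone.

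## Appendix A. Mathematical Preliminaries

### A.1 Notation and Standard Facts

We write $\preceq$ for the semidefinite order and $\|Z\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{Z^2/t^2}\le2\}$. We use three standard facts (Horn and Johnson, 2012), with eigenvalues in decreasing order.

1. **Rank-one interlacing.** If a symmetric $M$ has eigenvalues $\mu_i$ and $M+xx^\top$ has eigenvalues $\mu_i^+$, then $\mu_1^+\ge\mu_1\ge\mu_2^+\ge\mu_2\ge\cdots$. Hence the intervals $[\mu_i,\mu_i^+]$ have disjoint interiors and total length $\|x\|^2$.
2. **Compression.** For $\Sigma\succeq0$ and an orthogonal projector $F$, we have $\lambda_q(F\Sigma F)\le\lambda_q(\Sigma)$.
3. **Inversion.** If $0\prec M\preceq M'$, then $M'^{-1}\preceq M^{-1}$.

### A.2 Assumptions

A sample $\omega$ determines the input $X^{(1)}$. The network computes $Y^{(\ell)}=W^{(\ell)}X^{(\ell)}$ and $X^{(\ell+1)}=\phi_{\ell+1}(Y^{(\ell)})$. The loss is a function of $Y^{(L)}$ and $\omega$. All weights are held fixed when $\omega$ is drawn.

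**Assumption 1.** In Frobenius norm, each $\phi_\ell$ is $\gamma_\ell$-Lipschitz and the loss is $L_o$-Lipschitz in $Y^{(L)}$. Also $\mathbb E\|X^{(1)}\|_F^2<\infty$.

**Assumption 2** (used only in Theorem 2(b)). For every layer, every column $x$ of $X_j^{(\ell)}$ and every $a\perp\operatorname{col}(B_j^{(\ell)})$, we have $\|a^\top x\|_{\psi_2}\le K\|a^\top x\|_{L^2}$.

**Discussion.** The Lipschitz conditions are those of Parsa et al. In their separable model, $a^\top x$ is a linear combination of independent centered unit-variance variables of $\psi_2$ norm at most $K_0$. Independent centered variables satisfy $\|\sum Z_i\|_{\psi_2}^2\le C\sum\|Z_i\|_{\psi_2}^2$ for a universal $C$ (Vershynin, 2018, Proposition 2.6.1). Their model therefore implies Assumption 2 with $K=\sqrt C K_0$.

## Appendix B. Proof of Theorem 1

The proof has two parts. Subsection B.1 gives every request unit weight and compares the algorithm and the optimum with the same spectral quantity. Subsection B.2 restores the eigenvalue weights.

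### B.1 Online Orthogonalization

Let $\Pi_j$ project onto the span of concept $j$'s requests. Fix any allocation $(P_j^\star)$, and put
$$a_j=\operatorname{Tr}((I-P_j)\Pi_j),\qquad o_j=\operatorname{Tr}((I-P_j^\star)\Pi_j).$$

**Lemma 5 (Invariants).** *After every step, the accepted columns are orthonormal and $Q(\ker H)$ is their orthogonal complement. The rank of $H$ equals their number, and every positive eigenvalue of $H$ is at least $\alpha$.*

*Proof.* The claims hold initially, and $Q$ is always orthogonal. Suppose $H$ has rank $d$ before a step. By interlacing, the top $d$ eigenvalues of $H^+$ are at least $\alpha$. If $c=0$, the kernel is unchanged and the claims persist.

If $c>0$, then $H^+$ has rank $d+1$, and we have the orthogonal decomposition
$$\ker H=\ker H^+\oplus\mathbb Rw. \tag{4}$$
On acceptance, $u=Qw$ is a unit vector in the unused subspace. The remaining unused subspace is $Q(\ker H^+)$, and the additional eigenvalue is at least $\alpha$.

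On eviction, the new matrix $H'$ keeps exactly the top $d$ eigenvalues of $H^+$, and $\ker H'=\ker H^+\oplus\mathbb Rz$. Both $w$ and $z$ are orthogonal to $\ker H^+$, so $J$ fixes that space pointwise. Since $Jz=w$, we get $QJ(\ker H')=Q(\ker H)$. ∎

In particular, the algorithm returns an allocation, and $P_j=B_jB_j^\top$.

Stop the algorithm after any concept $t$. Suppose there have been $N$ requests, of which $k$ were declined. Let $\mu_1,\dots,\mu_{N-k}\ge\alpha$ be the positive eigenvalues of $H$ at that time. Define
$$h(x)=x-1-\log x,\qquad g(x)=\frac{5(1-x)^2}{6(1+5x)}.$$

**Lemma 6 (Cost of the algorithm).**
$$\sum_{j\le t}a_j\le(5+2h(\alpha))\,k+2\sum_ih(\mu_i).$$

*Proof.* The quantity $a_j$ is the sum of the squared distances of concept $j$'s requests from $\operatorname{col}(B_j)$. A declined request contributes at most $1$. An accepted request contributes at most
$$\|v-cu\|^2\le2(1-c^2)+2\|w-u\|^2. \tag{5}$$
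We bound the two terms with separate potentials.

*Redirection.* Let $\Psi=\sum_b\|Qb-b\|^2$, where $b$ runs over an orthonormal basis of $\ker H$. This does not depend on the basis, is nonnegative, and starts at zero.

A step with $c=0$ leaves $\Psi$ unchanged. By (4), acceptance lowers it by exactly $\|u-w\|^2$. Eviction preserves the terms from $\ker H^+$ and replaces the nonnegative term for $w$ by
$$\|QJz-z\|^2=\|Qw-z\|^2=2-2z^\top Qw\le2.$$
Therefore
$$\sum_{\text{accepted}}\|u-w\|^2\le2k. \tag{6}$$

*Overlap.* Let $\Phi$ be the sum of $h$ over the positive eigenvalues of $H$, so that $\Phi$ starts at zero. This is a log-determinant potential of the kind used in online regression (Cesa-Bianchi and Lugosi, 2006).

At an accepted step, let $H_0$ be the restriction of $H$ to its range. On $\operatorname{range}H\oplus\mathbb Rw$,
$$H^+=\begin{pmatrix}H_0+aa^\top&ca\\ca^\top&c^2\end{pmatrix}.$$
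Taking the Schur complement of $c^2$ shows that this block has determinant $c^2\det H_0$. Trace and rank both increase by one, so $\Phi$ increases by $-\log c^2\ge1-c^2$.

At a declined step, each positive eigenvalue of $H$ moves up to the corresponding eigenvalue of $H^+$. The intervals traversed lie in $[\alpha,\infty)$ and have disjoint interiors. Since $h'$ is negative only below $1$, the change in $\Phi$ is at least $\int_\alpha^1h'=-h(\alpha)$. Summing over all steps gives
$$\sum_{\text{accepted}}(1-c^2)\le\sum_ih(\mu_i)+k\,h(\alpha). \tag{7}$$
Combining (5)–(7) with the cost $k$ of the declined requests proves the lemma. ∎

To bound the optimum from below, we exhibit a matrix that dominates every $\Pi_j$. This is the weak duality argument of quantum state discrimination (Yuen et al., 1975).

**Lemma 7 (Cost in hindsight).**
$$\sum_{j\le t}o_j\ge k\,g(\alpha)+\sum_ig(\mu_i).$$

*Proof.* Let $G=\sum_{j\le t}\Pi_j$ and
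$$f(x)=\frac{6x}{1+5x}=\frac65\Big(1-\frac1{1+5x}\Big).$$
Since $G\succeq\Pi_j$, the inversion fact gives $f(G)\succeq f(\Pi_j)=\Pi_j$. Since $\sum_jP_j^\star\preceq I$ and $f(G)\succeq0$,
$$\sum_{j\le t}o_j=N-\sum_{j\le t}\operatorname{Tr}(P_j^\star\Pi_j)\ge N-\operatorname{Tr}f(G). \tag{8}$$

The updates of $H$ give
$$G=H+\sum_{s=1}^k\nu_sz_sz_s^\top,\qquad 0\le\nu_s<\alpha,$$
where we set $\nu_s=0$ for a step with $c=0$.

Adding $\nu zz^\top$ to a positive semidefinite matrix raises $\operatorname{Tr}f$ by the integral of $f'$ over a subset of $[0,\infty)$ of measure $\nu$, by interlacing. Because $f'$ is decreasing, this is at most $\int_0^\nu f'=f(\nu)$. (This is a special case of Rotfel'd's trace inequality.)

Let $x_1,\dots,x_N$ list the $\mu_i$ together with the $\nu_s$. We have shown that $\operatorname{Tr}f(G)\le\sum_if(x_i)$, and also $\sum_ix_i=\operatorname{Tr}G=N$. The identity $g(x)=1-f(x)+(x-1)/6$ turns (8) into
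$$\sum_{j\le t}o_j\ge\sum_i(1-f(x_i))=\sum_ig(x_i).$$
Finally, $g$ decreases on $[0,1]$, so $g(\nu_s)\ge g(\alpha)$. ∎

**Proposition 8.** *For every $t\le T$, we have $\sum_{j\le t}a_j\le15\sum_{j\le t}o_j$.*

*Proof.* We compare Lemmas 6 and 7 term by term. For $\alpha=1/25$,
$$5+2h(\alpha)=3.08+2\log25<9.52<9.6=15g(\alpha).$$
It remains to show that $2h\le15g$ on $[\alpha,\infty)$. For this it suffices to prove
$$h(x)\le\frac{6(1-x)^2}{1+5x}. \tag{9}$$

For $x\ge1$, the inequality $\log x\ge1-1/x$ gives $h(x)\le(1-x)^2/x$. Then (9) follows from $1+5x\le6x$.

For $\alpha\le x\le1$, we have $-\log x\le(1-x)/\sqrt x$, which is $y\le\sinh y$ with $x=e^{-2y}$. Hence $h(x)\le(1-x)^2/(x+\sqrt x)$. Since $\sqrt x\ge1/5$, we have $1+5x\le5(x+\sqrt x)$, and (9) follows. ∎

### B.2 From Requests to Covariances

Let $(P_j^\star)$ attain $E^\star$, with residuals $\epsilon_j^\star$. Let $r_j\le r$ be the number of requests of concept $j$. Expanding $\Sigma_j$ in its eigenbasis gives
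$$\epsilon_j\le\lambda_{j,1}a_j+\sum_{q>r_j}\lambda_{j,q}.$$

Put $\rho_j=\max_{i\ge j}\lambda_{i,1}$ and $\rho_{T+1}=0$. Multiply Proposition 8 by $\rho_t-\rho_{t+1}\ge0$ and sum over $t$. This gives $\sum_j\rho_ja_j\le15\sum_j\rho_jo_j$, and hence
$$E\le\sum_j\sum_{q>r_j}\lambda_{j,q}+15\sum_j\rho_jo_j. \tag{10}$$

*(a)* Here $r_j=r$, so the first sum in (10) is $E_0$. Fix $j$ and put $p_q=v_{j,q}^\top P_j^\star v_{j,q}\in[0,1]$. Then $o_j=\sum_{q\le r}(1-p_q)$. Since $\sum_qp_q\le r$, we also have $\sum_{q>r}p_q\le o_j$. Therefore
$$\epsilon_j^\star-\sum_{q>r}\lambda_{j,q}=\sum_{q\le r}\lambda_{j,q}(1-p_q)-\sum_{q>r}\lambda_{j,q}p_q\ge(\lambda_{j,r}-\lambda_{j,r+1})\,o_j.$$
As $\rho_j\le\chi(\lambda_{j,r}-\lambda_{j,r+1})$, inequality (10) gives the first bound in (1). The second follows from $\epsilon_j^\star\ge\lambda_{j,r}o_j$ and $\rho_j\le\chi_0\lambda_{j,r}$.

*(b)* Each concept omits at most $r$ of its top $r$ eigenvalues, all below $\tau$. So the first sum in (10) is at most $E_0+rT\tau$. Every requested eigenvalue is at least $\tau$, so $\epsilon_j^\star\ge\tau o_j$. Together with $\rho_j\le\Lambda$, this proves (2). The last claim follows from $2\sqrt{15}<8$.

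The argument applies to each realized sequence, so it covers adaptively chosen covariances. ∎

## Appendix C. Proofs of Theorems 2 and 3

We use the layerwise recursion of Parsa et al., stated here for an arbitrary pair of models.

**Lemma 9.** *Let $C^{(\ell)}=W^{(\ell)}-\bar W^{(\ell)}$, and let $\bar X^{(\ell)}$ be the activations of $\bar\theta$. For every sample,*
$$|\mathcal L_j(\theta;\omega)-\mathcal L_j(\bar\theta;\omega)|\le L_o\sum_\ell\Gamma_\ell(\theta)\,\|C^{(\ell)}\bar X^{(\ell)}\|_F.$$

*Proof.* Let $\delta_\ell=\|Y^{(\ell)}-\bar Y^{(\ell)}\|_F$, so that $\delta_1=\|C^{(1)}\bar X^{(1)}\|_F$. For $\ell\ge2$, the identity $Y-\bar Y=W(X-\bar X)+C\bar X$ gives
$$\delta_\ell\le\gamma_\ell\|W^{(\ell)}\|_2\,\delta_{\ell-1}+\|C^{(\ell)}\bar X^{(\ell)}\|_F.$$
Unroll this recursion and apply the Lipschitz bound on the loss. ∎

### C.1 Proof of Theorem 2

*(a)* At each layer, $C=W_T-W_j$ satisfies $CP_i=0$ for every $i\le j$. Hence $C^\top C\preceq\kappa_{j,\ell}^2(I-\sum_{i\le j}P_i)$, and
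$$\mathbb E\|CX_j\|_F^2=\operatorname{Tr}(C^\top C\Sigma_j)\le\kappa_{j,\ell}^2\,\eta_{j,\ell}. \tag{11}$$
Lemma 9 and the triangle inequality in $L^2$ give the bound.

For sharpness, take $T=2$, $j=1$ and any positive numbers $\kappa_\ell,\eta_\ell$. Let every layer map $\mathbb R^2$ to $\mathbb R$, with $B_1=e_1$, $B_2=e_2$, $W_1^{(\ell)}=(M,0)$ and $W_2^{(\ell)}=(M,\kappa_\ell)$. Use the input $(0,\sqrt{\eta_1})^\top$, the maps $\phi_\ell(y)=(y/M,\sqrt{\eta_\ell})^\top$ and the loss $|y|$. The forgetting is exactly $\sum_\ell\kappa_\ell\sqrt{\eta_\ell}$, and every $\Gamma_\ell(\theta_2)$ tends to $1$ as $M\to\infty$.

*(b)* Fix a layer. Let $Z_i$ be the entries of $CX_j$, omitting any that vanish almost surely. Put $\sigma_i^2=\mathbb EZ_i^2$ and $\sigma^2=\sum_i\sigma_i^2$. The rows of $C$ are orthogonal to $\operatorname{col}(B_j)$, so Assumption 2 applies to each $Z_i$. If $\sigma>0$, convexity gives
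$$\mathbb E\exp\Big(\frac{\sum_iZ_i^2}{K^2\sigma^2}\Big)\le\sum_i\frac{\sigma_i^2}{\sigma^2}\,\mathbb E\exp\Big(\frac{Z_i^2}{K^2\sigma_i^2}\Big)\le2.$$
By (11), $\|CX_j\|_F$ thus has $\psi_2$ norm at most $K\kappa_{j,\ell}\sqrt{\eta_{j,\ell}}$. This is trivially true if $\sigma=0$.

By Lemma 9 and the triangle inequality, the loss difference has $\psi_2$ norm at most $KR_j$. Markov's inequality gives the tail bound.

*(c)* Let $F=I-\sum_{i<j}P_i$. Greedy takes the top $r$ eigenvectors of $F\Sigma_jF$ in the range of $F$, so $\eta_{j,\ell}=\sum_{q>r}\lambda_q(F\Sigma_jF)$. Now apply the compression fact. ∎

### C.2 Proof of Theorem 3

*(a)* The input to a layer depends only on earlier layers. The covariance given to Algorithm 1 is therefore the one in $\theta_j$, and Theorem 2(a) applies. The triangle inequality in $\mathbb R^T$ gives
$$\Big(\sum_jd_j(\theta_T,\theta_j)^2\Big)^{1/2}\le L_o\sum_\ell\Gamma_\ell(\theta_T)\,\kappa_\ell\Big(\sum_j\epsilon_{j,\ell}\Big)^{1/2}.$$
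Theorem 1 bounds the inner sum by $\mathcal E_\ell$.

*(b)* Fix a layer and $j\in S$. Since $A_kB_k^\top=\Delta_kP_k$,
$$C=W_S-(W_0+\Delta_j)=\sum_{k\in S}\Delta_kZ_k,$$
where $Z_j=-(I-P_j)$ and $Z_k=P_k$ for $k\ne j$. Orthogonality gives
$$I-P_j\preceq\sum_{k\in S}Z_k^\top Z_k\preceq2(I-P_j). \tag{12}$$
Write $C$ as the block row $[\Delta_k]$ times the block column $[Z_k]$. Then $C^\top C\preceq2D_\ell^2(I-P_j)$, so $\mathbb E\|C\bar X\|_F^2\le2D_\ell^2\epsilon_{j,\ell}$.

The same factorization, with $\sum_kP_k\preceq I$, gives $\|W_S\|_2\le\|W_0\|_2+D_\ell$. Lemma 9 now yields
$$\max_{S\ni j}d_j(\theta_S,\bar\theta_j)\le L_o\sum_\ell\bar\Gamma_\ell D_\ell\sqrt{2\epsilon_{j,\ell}}.$$
Conclude as in (a).

*(c)* Take $W_0=0$, and let $\Delta_j:\mathbb R^m\to\mathbb R^{mT}$ be isometries with mutually orthogonal ranges. Give concept $j$ the loss $\|Y-\Delta_jX\|_F$. Then $L_o=D_1=1$, and $\bar\theta_j$ has zero loss. For any allocation, with adapters $\Delta_kP_k$,
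$$d_j(\theta_S,\bar\theta_j)^2=\operatorname{Tr}\Big(\sum_{k\in S}Z_k^\top Z_k\,\Sigma_j\Big).$$
The claim follows from (12). ∎

## Appendix D. Proof of Theorem 4

*(a)* Take $T=2$ and $m=2r$. Let $\Sigma_1$ project onto $\operatorname{span}(e_1,\dots,e_r)$. Let $\Pi(\varphi)$ project onto the span of the vectors $\sin\varphi\,e_q+\cos\varphi\,e_{r+q}$ for $q\le r$. Put $\Sigma_2=\bar\chi\,\Pi(\varphi)$, so that $\chi=\bar\chi$.

At $\varphi=0$ we have $E^\star=0$. The rule must therefore choose $P_1=\Sigma_1$ almost surely. It does so before seeing $\varphi$, so $E\ge\bar\chi r\sin^2\varphi$ for every $\varphi$.

The allocation $(I-\Pi(\psi),\Pi(\psi))$, with $\psi=\bar\chi\varphi/(1+\bar\chi)$, shows that
$$E^\star\le r\big(\sin^2\psi+\bar\chi\sin^2(\varphi-\psi)\big)\le\frac{r\bar\chi\varphi^2}{1+\bar\chi}.$$
Letting $\varphi\to0$ gives $c\ge1+\bar\chi$.

*(b)* Use $b$ independent rounds on mutually orthogonal blocks of coordinates. In one round, take mutually orthogonal rank-$r$ projectors $\Pi_1,\dots,\Pi_s$. Present $(\Lambda/s)\Pi_i$ for $i=1,\dots,s$, and then $\Lambda\Pi_U$ for a uniformly random index $U$.

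In hindsight one gives concept $U$ nothing and serves the others exactly, at cost $r\Lambda/s$ per round. Thus $E^\star\le\bar E$.

For an online rule, let $p_i=\operatorname{Tr}(P_i\Pi_i)$. These numbers are independent of $U$. The last projector of the round is orthogonal to $P_U$, so the last concept has residual at least $\Lambda p_U$. Given the $p_i$, the expected cost of the round is at least
$$\frac\Lambda s\sum_i(r-p_i)+\frac\Lambda s\sum_ip_i=r\Lambda.$$
Hence some fixed stream has $\mathbb EE\ge br\Lambda$. Finally, $rT\Lambda\bar E=(br\Lambda)^2(s+1)/s\le2(br\Lambda)^2$.

*(c)* Take $m\ge rT$, let $\Sigma_1$ be any rank-$r$ projector, and set $\Sigma_{j+1}=P_j$. Every concept after the first has residual $r$. In hindsight, $P_1^\star=0$ and $P_{j+1}^\star=P_j$ cost $r$ in total.

If $P_1=\Sigma_1$, this gives $E=(T-1)r$ exactly. Otherwise the first concept adds a further positive cost, so $E$ is only larger. In both cases $E\ge(T-1)r$, which is the sense in which (c) is a lower bound.

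*(d)* Take $m=T$. Define $y\in\mathbb R^T$ by $y_j^2=\vartheta(1-\vartheta)^{j-1}$, so that $\|y\|<1$. Put
$$M=(I-yy^\top)^{1/2},\qquad v_j=\frac{Me_j}{\sqrt{1-y_j^2}},\qquad \Sigma_j=v_jv_j^\top.$$
The $v_j$ are linearly independent unit vectors, so greedy is Gram–Schmidt.

The $j$th leading principal minor of $M^2$ is $1-\sum_{i\le j}y_i^2=(1-\vartheta)^j$. The squared distance of $Me_j$ from the span of its predecessors is the ratio of consecutive minors, which is $1-\vartheta$. Greedy therefore captures energy $(1-\vartheta)/(1-y_j^2)\ge1-\vartheta$, and
$$\epsilon_j=\frac{\vartheta-y_j^2}{1-y_j^2}\ge\vartheta-y_j^2.$$
Summing gives $E\ge\vartheta T-1$.

Since $M\succeq M^2$, we have $M_{jj}\ge1-y_j^2$, and so $(e_j^\top v_j)^2\ge1-y_j^2$. The allocation $P_j^\star=e_je_j^\top$ then gives $E^\star\le\|y\|^2<1$. ∎
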